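# The Cost of Global Optimality in Graph Learning with a Linear Network Game Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Liu, Wai and So proposed to regularize graph topology learning by the equilibrium welfare of a network game, and gave an algorithm for finding stationary points of the resulting bilevel program. This paper determines how far stationarity can be upgraded to global optimality for the linear-quadratic game with linear interaction. Let $\rho\ge1$ bound a normalized strength of the prior, and let $\epsilon$ be the accuracy relative to the scale of the prior term. We show that every stationary point is determined by two numbers at each of fewer than $9\rho^2$ hubs of the graph learned without the prior. Consequently, at most $(5\rho/\epsilon)^{45\rho^2}$ polynomial-time runs of a contraction find an $\epsilon$-optimal graph. The same quantity bounds the number of local minimizers separated by barriers of relative height $\epsilon$. We then prove that the exponent $\rho^2$ is optimal up to a constant factor, for large $\rho$ and every row sum $c\in[1/2,1)$. If $\epsilon\le\rho^{-16}$ and there are $N\ge\epsilon^{-2}$ nodes, then $O(\rho^2+\log N)$ graph signals can create $\epsilon^{-\Omega(\rho^2)}$ such minimizers. Under the Exponential Time Hypothesis, every approximation scheme that is polynomial for fixed $\rho$ has degree $\Omega(\rho^2)$.

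## I. Introduction

The topology of a network often has to be estimated from signals observed at its nodes. A standard estimator selects the graph on which the signals are smoothest, which requires solving a convex program [3]. When signals are few, prior information is needed to obtain a useful estimate.

The works [1], [2] introduced *functional priors*, which favor graphs that perform a task well. In their network game model, the objective rewards the total action at a Nash equilibrium. They analyzed a two-timescale gradient descent (TTGD) method in terms of stationarity, and interpreted the optimal graphs through a convex surrogate. The objective itself need not be convex, so a stationary point may be far from optimal. These works do not address how many local solutions the prior can create, or what it costs to find a global one.

Results on related problems point in both directions. The works [4], [5] optimized PageRank efficiently through Markov decision processes. That approach does not directly cover the present data fitting term, in which the cost of a row is not weighted by the centrality of its node. Some network interventions with coupling or budget constraints are NP-hard [4], [6], [7], and the work [8] treated edge weight design by hypergradient descent. The work [9] established the hardness of general polynomial bilevel programs. These results do not quantify the cost of a prior of given strength, and the reductions do not produce edge costs that are distances between graph signals.

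We study the game with linear interaction. Let $\lambda$ and $\beta$ be the weights of the prior and of the Frobenius penalty, $b$ the marginal benefits, and $c$ the row sum. Let $\rho\ge1$ be an upper bound on the *prior strength*

$$\frac{\lambda\|b\|_\infty N^2}{\beta(1-c)^3}.$$

Our contributions are the following.

- We give an algorithm that finds an $\epsilon$-optimal graph in time $(5\rho/\epsilon)^{45\rho^2}$ times a fixed polynomial in the input length (Theorem 1).
- We show that the worst-case number of local minimizers separated by barriers of relative height $\epsilon$ is $\epsilon^{-\Theta(\rho^2)}$. This holds with absolute constants for $c\in[1/2,1)$, large $\rho$, $\epsilon\le\rho^{-16}$ and $N\ge\epsilon^{-2}$ (Theorems 1 and 2).
- For rational $c\in[1/2,1)$ and large $\rho$, we show that the order $\rho^2$ of the running time exponent is optimal under the Exponential Time Hypothesis (ETH) (Theorem 3). Under ETH, a fully polynomial approximation scheme therefore exists precisely when the permitted prior strength stays bounded (Corollary 1).

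Several of our tools have antecedents. Searching a grid over a few nonconvex directions is the idea of Vavasis's algorithm for indefinite quadratic programs [10]. Here the objective is not quadratic, and the directions have to be found and counted. We do so by a Lyapunov–Schmidt reduction, in the spirit of the determining nodes of [11]. Encoding cliques by differences in a Sidon set is also a known device; see [12]. The main new ingredient is a network that creates $k-1$ programmable directions at prior strength only $O(\sqrt k)$.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $s_+=\max\{s,0\}$. The mean of the entries of a vector $z$ is $\bar z$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. The Euclidean projection onto $\mathcal C$ is $\mathsf{Proj}_{\mathcal C}$. Running times refer to the Turing model with rational input.

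## II. Preliminaries

**Smooth Signal Model.** Let $X_i\in\mathbb R^M$ collect the $M$ observations at node $i\in[N]$, and let $D_{ij}=\|X_i-X_j\|^2/(2M)$. As in [1], the feasible graphs and the prior-free objective are

$$\mathcal S=\{S\in\mathbb R^{N\times N}: S\ge0,\ \mathrm{diag}(S)=\mathbf 0,\ S\mathbf 1=c\mathbf 1\},\qquad J(S)=\langle D,S\rangle+\beta\|S\|_F^2 .$$

**Network Game Prior.** Agent $i$ chooses $y_i\ge0$ and receives $-y_i^2/2+y_i\big(b_i+\sum_jS_{ij}f(y_j)\big)$. Except in Remark 1, we assume:

**H1.** The interaction is $f(x)=x$. Moreover, $N\ge2$, $0<c<1$, $b>0$ and $\beta,\lambda>0$.

Put $R(S)=(I-S)^{-1}$. The equilibrium, the centrality vector and the welfare are

$$y(S)=R(S)b,\qquad u(S)=R(S)^\top\mathbf 1,\qquad \mathsf{Wel}(S)=\mathbf 1^\top y(S).$$

Set $B=\|b\|_\infty/(1-c)$, $U=N/(1-c)$ and $Y=\sqrt N B$. The matrix $R(S)$ is nonnegative with row sums $1/(1-c)$. Hence

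$$y(S)\in\mathcal Y:=[0,B]^N,\qquad u(S)\in\mathcal U:=\{u\ge0:\mathbf 1^\top u=U\}.$$

Vectors in $\mathcal Y$ and $\mathcal U$ have norm at most $Y$ and $U$, respectively. The resolvent identity gives

$$\mathsf{Wel}(S')-\mathsf{Wel}(S)=u(S')^\top(S'-S)\,y(S).\tag{1}$$

## III. Problem Formulation

Under H1, eliminating the lower level from the bilevel program of [1] leaves

$$\min_{S\in\mathcal S}\ \ell(S):=J(S)-\lambda\,\mathsf{Wel}(S).\tag{GL-NG}$$

We classify instances by the following condition.

**H2.** The number $\rho\ge1$ satisfies $\lambda\|b\|_\infty N^2\le\rho\,\beta(1-c)^3$.

The second derivative of $\mathsf{Wel}$ in a direction $\Delta$ is $2u^\top\Delta R\Delta y$, and $\|R\|\le\|R\|_F\le\sqrt N/(1-c)$. Thus H2 implies

$$\nabla^2\ell(S)[\Delta,\Delta]\ge2\beta(1-\rho)\|\Delta\|_F^2.\tag{2}$$

The problem is therefore convex when $\rho=1$. We are interested in how the difficulty grows beyond this point.

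The prior term $\lambda\mathsf{Wel}$ takes values in $[0,\Lambda]$, where $\Lambda:=\lambda NB$. We measure accuracy on this scale.

**Definition 1.** Let $0<\epsilon\le1$. A graph $S\in\mathcal S$ is *$\epsilon$-optimal* if $\ell(S)\le\min_{\mathcal S}\ell+\epsilon\Lambda$. Two local minimizers $S,S'$ are *$\epsilon$-separated* if every continuous path between them in $\mathcal S$ contains a point where $\ell\ge\max\{\ell(S),\ell(S')\}+\epsilon\Lambda$.

## IV. Hub-Pinned Algorithm

Since $\nabla\ell(S)=D+2\beta S-\lambda u(S)y(S)^\top$, a graph is stationary if and only if

$$S=\Pi(u(S),y(S)),\qquad \Pi(u,y):=\mathsf{Proj}_{\mathcal S}\Big(\frac{\lambda uy^\top-D}{2\beta}\Big).\tag{3}$$

We turn this system into a contraction by fixing its values at a few nodes. Let $S^\circ=\mathsf{Proj}_{\mathcal S}(-D/2\beta)$ be the prior-free estimate, and let $R^\circ,u^\circ,y^\circ$ be the associated quantities. Define the set of *hubs*

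$$T=\{j\in[N]:u^\circ_j>U/(9\rho^2)\}.$$

As $\mathbf 1^\top u^\circ=U$, we have $|T|<9\rho^2$. Let $Q$ be the diagonal projection that sets the coordinates in $T$ to zero, and put $K=R^\circ Q$.

Let $\eta=\epsilon/(32\rho^2)$. A *pin* is a pair of vectors $(\hat p,\hat s)$ supported on $T$ such that

$$\hat p_j\in\eta U\mathbb Z\cap[0,U],\qquad \hat s_j\in\eta\|b\|_\infty\mathbb Z,\qquad|\hat s_j|\le\rho\|b\|_\infty/2 .$$

**Hub-Pinned Iteration (HPI).** For each pin, start from $(u^0,y^0)=(u^\circ,y^\circ)$ and iterate

$$\begin{aligned}
S^t&=\Pi(u^t,y^t),\\
y^{t+1}&=\mathsf{Proj}_{\mathcal Y}\big(y^\circ+R^\circ\hat s+K(S^t-S^\circ)y^t\big),\\
u^{t+1}&=\mathsf{Proj}_{\mathcal U}\big(\hat p+Qu^\circ+K^\top(S^t-S^\circ)^\top u^t\big).
\end{aligned}$$

Stop at $t_*=\lceil\log_2(12\rho/\epsilon)\rceil$. Among all pins, return the graph $S^{t_*}$ with the smallest objective.

### A. Convergence Analysis for HPI

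**Theorem 1.** *Suppose that H1 and H2 hold, and let $0<\epsilon\le1$. Put*

$$P=(5\rho/\epsilon)^{5|T|}\le(5\rho/\epsilon)^{45\rho^2}.$$

1. *HPI returns an $\epsilon$-optimal graph. It can be implemented in time $P$ times a fixed polynomial in the length of the input, which includes $\rho$ and $\epsilon$.*
2. *Any family of pairwise $\epsilon$-separated local minimizers has at most $P$ members.*
3. *If $T=\emptyset$, there is exactly one stationary point, and the iterates $S^t$ converge to it linearly.*

*Proof sketch.* Stationary graphs lie within distance $O(\rho(1-c)/\sqrt N)$ of $S^\circ$. Removing the hub columns from $R^\circ$ reduces its norm to a small multiple of the reciprocal of this radius. The iteration then contracts toward any stationary point whose hub values match the pin. Appendix A gives the full proof. ∎

## V. Lower Bounds

We now show that the exponent in Theorem 1 has the right order. Both lower bounds come from one embedding result. Define the well function

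$$\omega(s)=\begin{cases}s^2,&|s|\le1,\\2-(2-|s|)^2,&1\le|s|\le2,\\2,&|s|\ge2.\end{cases}$$

Given nonempty sets $A_{vw}\subseteq\{-L,\dots,L\}$ for $1\le v<w\le k$, let

$$E(\zeta)=\sum_{v<w}\omega\big(4\,\mathrm{dist}(\zeta_v-\zeta_w,A_{vw})\big),\qquad\zeta\in\mathbb R^k .$$

This function is nonnegative, and it vanishes exactly when every difference $\zeta_v-\zeta_w$ lies in its prescribed set.

**Proposition 1.** *There is an absolute integer constant $C\ge2$ with the following property. Let $c\in[1/2,1)$, let $k\ge3$, $L\ge1$ and $N\ge Ck^{10}L^5$ be integers, and let $E$ be as above. Then there is an instance of (GL-NG) satisfying H1 with $N$ nodes, $M\le k+C\log N$ signals, and prior strength at most $C\sqrt k$. For this instance, there are a continuous map $\zeta:\mathcal S\to\mathbb R^k$ and numbers $\ell_0$ and $G\ge\Lambda/(Ck^7L^4)$ such that:*

*(a) Every $S\in\mathcal S$ satisfies $\ell(S)\ge\ell_0+G\big(E(\zeta(S))-\tfrac18\big)$.*

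*(b) For every $t\in\mathbb R^k$ with $\max_{v,w}|t_v-t_w|\le L$, some $S_t\in\mathcal S$ satisfies $\zeta(S_t)=t-\bar t\mathbf 1$ and $\ell(S_t)\le\ell_0+G\big(E(t)+\tfrac18\big)$.*

*If $c$ is rational, the instance is rational and can be built in time polynomial in $N$ and the length of $c$. The map $\zeta$ is then computable in polynomial time.*

The construction is in Appendix B. Its first consequence needs no complexity assumption.

**Theorem 2.** *There are absolute constants $a,\rho_0>0$ such that the following holds for all $c\in[1/2,1)$, $\rho\ge\rho_0$, $0<\epsilon\le\rho^{-16}$ and $N\ge\epsilon^{-2}$. Some instance satisfying H1 and H2, with $N$ nodes and $O(\rho^2+\log N)$ signals, has at least $\epsilon^{-a\rho^2}$ pairwise $\epsilon$-separated local minimizers, none of which is $\epsilon$-optimal.*

For $\rho\ge5$ and $\epsilon\le\rho^{-16}$, the bound in Theorem 1 is at most $\epsilon^{-51\rho^2}$. The two bounds thus match up to the constant in the exponent.

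ETH asserts that, for some $s>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{sn})$ [13]. Let $\mathsf{len}$ denote the input length.

**Theorem 3.** *Fix a rational $c\in[1/2,1)$.*

1. *Assume ETH. There are constants $a',\rho_1>0$, independent of $c$, such that the following holds for every fixed $\rho\ge\rho_1$. No algorithm finds an $\epsilon$-optimal graph for all instances satisfying H1 and H2 in time $O\big((\mathsf{len}/\epsilon)^{a'\rho^2}\big)$. This remains true when $M=O(\rho^2+\log N)$ and $\epsilon=N^{-1/2}$.*
2. *For every fixed $\kappa>0$, finding an $\epsilon$-optimal graph is NP-hard under H1 and H2 with $\rho=N^\kappa$ and $\epsilon\ge N^{-\kappa}$.*

**Corollary 1.** *Assume ETH, fix a rational $c\in[1/2,1)$, and let $\rho(N)\ge1$ be nondecreasing. Consider the instances that satisfy H1, and H2 with $\rho=\rho(N)$. They can be solved to $\epsilon$-optimality in time polynomial in $\mathsf{len}$ and $1/\epsilon$ if and only if $\rho(N)$ is bounded.*

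These statements are proved in Appendix C.

**Remark 1.** Theorems 2 and 3 extend to every $C^2$ interaction with $f(0)=0$, $f'(0)=1$, $0\le f'\le1$ and $|f''|\le1$ on $[0,\infty)$. An example is $f(x)=\log(1+x)$, which is used in [1]. Indeed, replace $(b,\lambda)$ by $(\tau b,\lambda/\tau)$. This preserves $\Lambda$ and the prior strength. The nonlinear equilibrium lies in $[0,\tau B]^N$, where $|f(x)-x|\le\tau^2B^2/2$. The nonlinear objective is therefore uniformly within $\tau\Lambda B/(2(1-c))$ of $\ell$. Choose $\tau$ to make this at most $G/16$. Then Proposition 1 holds with $3/16$ in place of $1/8$, which is all that Appendix C uses.

## VI. Structural Interpretation

**Origin of the Exponent.** The hard instances have two tiers of hubs. A root with $\Theta(N)$ followers divides its weight among $k$ groups of $\Theta(N/k)$ relays. Each group follows one second-tier hub, which divides its own weight between two shared populations of size $\Theta(N)$. For fixed $c$ and $\|b\|_\infty$, the Frobenius penalty gives these two choices curvatures of order $\beta k/N$ and $\beta/N$. The welfare couples them with a coefficient of order $\lambda N$. The coupling cancels the curvature in $k-1$ directions once $\lambda N\asymp\beta\sqrt k/N$, that is, once $k\asymp\rho^2$.

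**Role of Hubs.** This mechanism requires graphs of large spectral norm. The verification of the TTGD assumptions in [1] uses the inequality $\|S\|\le c$ on $\mathcal S$. That inequality fails for hub graphs: if all other nodes follow one node, then $\|S\|\ge c\sqrt{N-1}$. Our proofs use neither this inequality nor the convergence theorem of [1].

**Consequence for TTGD.** Every local minimizer in Theorem 2, paired with its equilibrium, is a fixed point of TTGD. No choice of step sizes can therefore make TTGD reach an $\epsilon$-optimal graph from every initialization on these instances.

## VII. Conclusions

For the linear network game prior, the square of the prior strength is the right exponent for the number of deep local minima and, under ETH, for the cost of global optimization. The lower bounds are worst-case statements for $c\ge1/2$, large $\rho$, high accuracy and large networks. We have not determined the exact behavior at moderate accuracy or when $\rho^2$ is comparable to $N$. A matching upper bound for nonlinear interactions also remains open.

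## Appendix A. Proof of Theorem 1

Put $r=\lambda UY/(2\beta)$. By H2,

$$r\le\frac{\rho(1-c)}{2\sqrt N},\qquad 4\beta r^2=2\lambda UYr\le\rho\Lambda.\tag{4}$$

Projections are nonexpansive. Hence, for $u,u'\in\mathcal U$ and $y,y'\in\mathcal Y$,

$$\|\Pi(u,y)-S^\circ\|_F\le r,\qquad\|\Pi(u,y)-\Pi(u',y')\|_F\le r\Big(\frac{\|u-u'\|}U+\frac{\|y-y'\|}Y\Big).\tag{5}$$

The nonnegative matrix $K$ has row sums at most $1/(1-c)$ and column sums at most $U/(9\rho^2)$. Its squared spectral norm is at most the product of these bounds. Therefore

$$\|K\|\le\frac{\sqrt N}{3\rho(1-c)},\qquad r\|K\|\le\frac16.\tag{6}$$

### A. Contraction

Let $S$ be any stationary point. Write $u=u(S)$, $y=y(S)$ and $\Delta=S-S^\circ$. From $(I-S^\circ)y=b+\Delta y$ and $(I-S^\circ)^\top u=\mathbf 1+\Delta^\top u$, we obtain

$$y=y^\circ+R^\circ s+K\Delta y,\qquad u=p+Qu^\circ+K^\top\Delta^\top u,\tag{7}$$

where $s=(I-Q)\Delta y$ and $p=(I-Q)u$ are supported on $T$. We have $0\le p_j\le U$, and (3)–(5) give $|s_j|\le rY\le\rho\|b\|_\infty/2$. Rounding $(p,s)$ toward zero thus gives a pin with

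$$\|\hat p-p\|\le\sqrt{|T|}\,\eta U\le3\rho\eta U,\qquad\|R^\circ(\hat s-s)\|\le\frac{\sqrt N\eta\|b\|_\infty}{1-c}=\eta Y .$$

Consider the run with this pin. Let $\Delta^t=S^t-S^\circ$ and $d_t=\|u^t-u\|/U+\|y^t-y\|/Y$. By (5),

$$\frac{\|\Delta^ty^t-\Delta y\|}Y\le rd_t+r\frac{\|y^t-y\|}Y,\qquad\frac{\|(\Delta^t)^\top u^t-\Delta^\top u\|}U\le rd_t+r\frac{\|u^t-u\|}U .$$

Compare the updates with (7), using $y\in\mathcal Y$, $u\in\mathcal U$ and (6). This gives

$$d_{t+1}\le3r\|K\|d_t+4\rho\eta\le\tfrac12d_t+4\rho\eta.\tag{8}$$

With the exact pair $(p,s)$ in place of the pin, the additive term is absent. So $(p,s)$ determines $S$. If $T=\emptyset$, this pair is zero for every stationary point, which proves part 3.

Since $d_0\le3$, inequality (8) gives $d_{t_*}\le3\cdot2^{-t_*}+8\rho\eta\le\epsilon/(2\rho)$. To control bit lengths, round the arguments of $\mathsf{Proj}_{\mathcal Y}$ and $\mathsf{Proj}_{\mathcal U}$ to a fixed dyadic grid, fine enough to add at most $\epsilon/(4\rho)$ to (8). Polynomially many bits suffice, and then $d_{t_*}\le\epsilon/\rho$. By (5),

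$$\|S^{t_*}-S\|_F\le r\epsilon/\rho.\tag{9}$$

The sets $\mathcal Y,\mathcal U,\mathcal S$ are products of intervals or simplices, so each run takes polynomial time. The number of pins is at most

$$\big[(1/\eta+1)(\rho/\eta+1)\big]^{|T|}\le(33^2\rho^5/\epsilon^2)^{|T|}\le P .$$

### B. Optimality and Counting

Take $S$ to be a global minimizer, and write $\hat S=S^{t_*}=\Pi(\hat u,\hat y)$. By the definition of $\Pi$, the graph $\hat S$ minimizes $J(S')-\lambda\hat u^\top S'\hat y$ over $S'\in\mathcal S$. Thus $J(\hat S)-J(S)\le\lambda UY\|\hat S-S\|_F$. Combining this with (1), (9) and (4) yields

$$\ell(\hat S)-\ell(S)\le2\lambda UY\,r\epsilon/\rho\le\epsilon\Lambda .$$

This proves part 1.

Local minimizers are stationary. If two of them, $S$ and $S'$, have the same pin, then $\|S-S'\|_F\le2r\epsilon/\rho$ by (9). By (2) and (4), the objective on the segment between them exceeds $\max\{\ell(S),\ell(S')\}$ by at most

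$$\tfrac14\beta\rho\|S-S'\|_F^2\le\beta r^2\epsilon^2/\rho\le\epsilon^2\Lambda/4<\epsilon\Lambda .$$

They are therefore not $\epsilon$-separated, which proves part 2. ∎

## Appendix B. Proof of Proposition 1

All implied constants in this appendix are absolute. The constant $C$ is chosen last.

### A. Decomposition of $E$

Both sides of the following identity are even, and it can be checked on $[0,1]$, $[1,2]$ and $[2,\infty)$:

$$\omega(s)=8+3s^2-(s+2)_+^2-(2-s)_+^2-2(s-1)_+^2-2(-s-1)_+^2.\tag{10}$$

Set $\delta=1/(2kL)$ and $W=3(2L+1)\le9L$. Since $\omega-2$ vanishes outside $(-2,2)$,

$$\omega\big(4\,\mathrm{dist}(s/(4\delta),A_{vw})\big)=2+\sum_{a\in A_{vw}}\big(\omega(s/\delta-4a)-2\big).$$

Multiply by $\delta^2$ and apply (10). Each $a\in A_{vw}$ contributes $3s^2-24\delta as$, a constant, and six terms $-(\pm s-\theta)_+^2$ with $|\theta|\le\delta(4L+2)\le3/k$. For each other integer in $[-L,L]$, add the zero function $3(s^2-s_+^2-(-s)_+^2)$, which also has six such terms.

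Now put $s=z_v-z_w$ and sum over pairs. Using $\sum_{v<w}(z_v-z_w)^2=k\|z-\bar z\mathbf 1\|^2$, we get

$$\delta^2E\Big(\frac z{4\delta}\Big)=Wk\|z-\bar z\mathbf 1\|^2-\sum_{(v,w,\theta)\in\mathcal P}(z_v-z_w-\theta)_+^2+\gamma^\top z+\text{const}.\tag{11}$$

Here $\mathcal P$ is a multiset of $Wk(k-1)$ triples with $v\ne w$ and $|\theta|\le3/k$. Also, $\|\gamma\|_\infty\le k(2L+1)\cdot24\delta L=4W$.

### B. Nodes and Parameters

Let $m_1=\lfloor N/(6Wk^2)\rfloor$, $q=Wkm_1$ and $m=kq$. For large $C$ we have $m_1\ge6$, and hence $6m\le N\le7m$. The table lists the nodes. The *allowed targets* of $i$ are the nodes $j$ on which we intend row $i$ to be supported. Selectors, probes and the root are called *active*.

| Nodes | Number | Allowed targets |
|---|---|---|
| terminals $V^+,V^-$ | $m$ of each sign | the other terminals of the same sign |
| selectors $g_v$, $v\in[k]$ | $k$ | $V^+\cup V^-$ and own partner |
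| relays $V_v$, $v\in[k]$ | $q$ for each $v$ | $g_v$ |
| root | $1$ | $V_1\cup\dots\cup V_k$ and own partner |
| probes $(v,w,\theta)\in\mathcal P$ | $Wk(k-1)$ | $V_v\cup V_w$ and own partner |
| partners | one per active node | that active node |
| leaves | $m_1$ per probe, $m_0$ for the root | that probe, or the root |

Choose $m_0$ so that there are $N$ nodes in total. There are at most $Wk^2\le m/2$ active nodes and at most $m$ leaves of probes. Thus $m\le m_0\le4m$.

Set $\beta=(1-c)^{-2}$. Let $b_i=(2\pm1)(1-c)$ on $V^\pm$, and $b_i=2(1-c)$ elsewhere. Then $B=3$ and $\Lambda=3\lambda N$, and the prior strength is $3\lambda N^2$.

Put $\alpha=1/(1+2c)$ and $h_j=c\alpha^2(1+c+cm_j)$ for $j=0,1$. Since $c\ge1/2$, we have $c\alpha\ge1/4$ and $m_1/m_0\le h_1/h_0\le(m_1+3)/m_0$. Therefore

$$h_0\ge\frac m{16},\qquad\frac1{4Wk^2}\le\frac{h_1}{h_0}\le\frac2{Wk^2}.\tag{12}$$

By bisection, choose a rational $\lambda>0$ such that

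$$(1-1/m)\lambda_*^2\le\lambda^2\le\lambda_*^2,\qquad\lambda_*^2:=\frac4{mq(2h_0^2+Wkh_1^2)} .$$

Define

$$\mu=\frac{q\lambda^2h_1^2}8,\qquad G=\mu\delta^2,\qquad\nu=\frac1{2m}-\frac{q\lambda^2h_0^2}4-\mu Wk=\frac{1-\lambda^2/\lambda_*^2}{2m}.$$

By (12), $Wkh_1^2\le h_0^2$. It follows that

$$\frac1k\le(q\lambda h_0)^2\le\frac2k,\qquad0\le\nu\le\frac1{2m^2},\qquad\mu W\le\frac1{2mk}.\tag{13}$$

In particular, $\lambda\le16\sqrt{2k}/m^2$. The prior strength is thus $O(\sqrt k)$, and $\Lambda=O(\sqrt k/m)$. Furthermore,

$$G=\frac{(q\lambda h_0)^2}{8q}\Big(\frac{h_1}{h_0}\Big)^2\delta^2\ge\frac1{512\,mW^2k^6L^2}.\tag{14}$$

Hence $G\ge\Lambda/(Ck^7L^4)$ for large $C$.

Next we prescribe costs on the allowed pairs. Let $n_v$ count the probes whose second index is $v$, and put

$$H_v=\alpha(1+c+cq)+h_0/k+n_vh_1 .$$

Then $H_v\le(q+2)+(m_0+2)+n_v(m_1+2)\le N$. Define

$$\varphi_{ij}=\begin{cases}\pm(\lambda H_v+\mu\gamma_v),&i=g_v,\ j\in V^\pm,\\2/q+\lambda h_1\theta,&i\text{ is the probe }(v,w,\theta),\ j\in V_v,\\-2(2c-1)/(1-c),&i\text{ is active and }j\text{ is its partner},\\0,&\text{for the other allowed pairs.}\end{cases}$$

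The values in the first two cases are $O(k/m)$.

### C. The Graph Signals

**Lemma 1.** *There are signals with $M=k+O(\log N)$ and numbers $d_1,\dots,d_N$ such that, for every $i$ and every allowed target $j$ of $i$:*

1. *$D_{ij}=d_i+\varphi_{ij}/(1-c)$.*
2. *$D_{ij'}\ge D_{ij}+2\beta+\lambda UB$ whenever $j'\ne i$ is not an allowed target of $i$.*

*For rational $c$, the signals are rational and computable in time polynomial in $N$ and the length of $c$.*

*Proof.* Let $M_0$ be the least perfect square that is at least $32\ln N$. Consider the unit vectors in $\{\pm M_0^{-1/2}\}^{M_0}$. By Hoeffding's inequality, at most a fraction $e^{-M_0/32}\le1/N$ of them have inner product above $1/4$ with a given one. A greedy search therefore finds $N$ of them with pairwise squared distances at least $3/2$. It takes polynomial time because $2^{M_0}=N^{O(1)}$.

Place three copies $\xi_i,\xi'_i,\xi''_i$ of this family in orthogonal coordinate blocks. Add orthonormal axes $e_0,e_1,\dots,e_k,e_*,e',e''$, so that $M=k+4+3M_0$. Assign positions $Z_i$ as follows. The last two columns give squared distances, and they follow from orthogonality and the bound $3/2$.

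| Node $i$ | Position $Z_i$ | To allowed targets | To all other nodes |
|---|---|---|---|
| terminal in $V^\pm$ | $\pm3e_0$ | $0$ | $\ge25$ |
| $g_v$ | $4e_v$ | $25$ | $\ge32$ |
| partner of $g_v$ | $4e_v+5e'$ | $25$ | $\ge32$ |
| relay in $V_v$ | $4e_v+3e_*+6\xi_i$ | $45$ | $\ge54$ |
| root | $9e_*+21\xi'_i$ | $529$ | $\ge531$ |
| probe $(v,w,\theta)$ | $4e_v+4e_w+9e_*+21\xi'_i$ | $529$ | $\ge538$ |
| partner of root or probe $j$ | $Z_j+23e''$ | $529$ | $\ge661$ |
| leaf of $j$ | $Z_j+24\xi''_i$ | $576$ | $\ge864$ |

Every row has a margin of at least $2$, and every position has norm below $34$.

Set $X_i=\Gamma(Z_i+\psi_i)$, where $\Gamma$ is a large integer and $\psi_i=0$ unless $i$ is active. An inactive node is either a terminal or has a single allowed target, so statement 1 holds for it.

The allowed targets of an active node $i$ are inactive and equidistant from $Z_i$. Statement 1 therefore holds for $i$ provided that

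$$\langle\psi_i,Z_j\rangle=-\frac{M\varphi_{ij}}{\Gamma^2(1-c)}\quad\text{for all allowed }j.$$

Take $\psi_i$ in the span of $e_0,e'$ for a selector, of $e_v,e''$ for the probe $(v,w,\theta)$, and of $e''$ for the root. In each case the conditions reduce to a nonsingular triangular system of size at most two with fixed coefficients. Its solution satisfies $\|\psi_i\|=O(M\Gamma^{-2}(1-c)^{-2})$.

Choose $\Gamma$, polynomially bounded in $N$ and $1/(1-c)$, such that $\|\psi_i\|\le10^{-3}$ for all $i$ and $\Gamma^2/(2M)\ge2\beta+\lambda UB$. The perturbations change each unscaled squared distance by less than $0.3$. A margin of at least $1$ remains, which gives statement 2. ∎

### D. Reduction to the Intended Graphs

Let $\mathcal F$ consist of the graphs in $\mathcal S$ that are supported on allowed pairs and in which every active node gives weight $2c-1$ to its partner.

**Lemma 2.** *There is a continuous map $\pi:\mathcal S\to\mathcal F$ that fixes $\mathcal F$ pointwise and satisfies $\ell(\pi(S))\le\ell(S)+G/8$. For rational $c$, it is computable in polynomial time.*

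*Proof.* First, in each row, move all weight from the disallowed entries to one fixed allowed entry. Throughout $\mathcal S$,

$$\partial\ell/\partial S_{ij}-D_{ij}=2\beta S_{ij}-\lambda u_iy_j\in[-\lambda UB,\,2\beta].$$

By statement 2 of Lemma 1, the objective does not increase along this move.

Next, for each active $i$, write the weights on its allowed non-partner targets as $(1-c)\sigma_i$. Let $\mathbf 1^\top\sigma_i=1+\tau_i$. The partner then has weight $2c-1-(1-c)\tau_i$. The numbers $d_i$ add only a constant to $J$. Up to a constant, the partner entry therefore contributes $\tau_i^2$ to $J$, and the rest of the row contributes $\|\sigma_i\|^2+\sum_j\varphi_{ij}\sigma_{ij}$.

Reset the partner weight to $2c-1$. If $\tau_i\ge0$, divide $\sigma_i$ by $1+\tau_i$. Otherwise, add $|\tau_i|$ times the uniform distribution to $\sigma_i$. This operation is continuous and changes $\sigma_i$ by $|\tau_i|$ in $\ell_1$ norm. It has the following effects.

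- The contribution of the partner entry falls by $\tau_i^2$.
- The term $\|\sigma_i\|^2$ rises by at most $2|\tau_i|/q$, since $\sigma_i$ has at least $q$ coordinates.
- The linear term changes by $O(k|\tau_i|/m)$.
- By (1), the prior term changes by at most $\lambda UB\cdot2(1-c)|\tau_i|=6\lambda N|\tau_i|$.

The net increase for this row is at most $O(k/m)|\tau_i|-\tau_i^2\le O(k^2/m^2)$. Summing over the active rows gives $O(Wk^4/m^2)$. By (14) and $m\ge Ck^{10}L^5/7$, this is at most $G/8$ for large $C$. ∎

### E. The Objective on $\mathcal F$

For $S\in\mathcal F$, each $\sigma_i$ is a probability vector. Define

$$z_v=\sigma_{g_v}(V^+)-\sigma_{g_v}(V^-),\qquad x_v=\sigma_{\rm root}(V_v),\qquad s_p=\sigma_p(V_v)\ \text{ for }p=(v,w,\theta).$$

Put $\tilde y=y(S)-2\cdot\mathbf 1$. Each terminal class follows only its own members, so $\tilde y=\pm1$ on $V^\pm$. At every other node, $\tilde y_i=(S\tilde y)_i$. For an active node this reads

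$$\tilde y_i=(2c-1)c\,\tilde y_i+(1-c)\sigma_i^\top\tilde y .$$

Since $1-c(2c-1)=(1-c)(1+2c)$, we get $\tilde y_i=\alpha\sigma_i^\top\tilde y$. Thus $\tilde y$ equals $\alpha z_v$ at $g_v$ and $c\alpha z_v$ on $V_v$. It equals $c\alpha^2x^\top z$ at the root and $c\alpha^2(z_w+s_p(z_v-z_w))$ at the probe $p$. A partner or leaf has $c$ times the value of its target. Summing over all nodes gives

$$\mathsf{Wel}(S)=2N+\alpha(1+c+cq)\mathbf 1^\top z+h_0x^\top z+h_1\sum_{p=(v,w,\theta)}\big(z_w+s_p(z_v-z_w)\big).$$

By the Cauchy–Schwarz inequality,

$$\|\sigma_{g_v}\|^2\ge\frac{1+z_v^2}{2m},\qquad\|\sigma_{\rm root}\|^2\ge\frac{\|x\|^2}q,\qquad\|\sigma_p\|^2\ge\frac{1-2s_p+2s_p^2}q ,$$

and each terminal row has squared norm at least $c^2/(m-1)$. All these bounds are equalities if every row is uniform over its allowed targets within each class $V^\pm$, $V_v$.

We now insert the costs $\varphi_{ij}$ and use $\mathbf 1^\top x=1$. The terms $\lambda H_vz_v$ cancel the unwanted linear terms, and we obtain

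$$\begin{aligned}\ell(S)\ge{}&\text{const}+\frac{\|z\|^2}{2m}+\mu\gamma^\top z+\Big[\frac{\|x\|^2}q-\lambda h_0x^\top(z-\bar z\mathbf 1)\Big]\\&+\sum_{p=(v,w,\theta)}\Big[\frac{2s_p^2}q-\lambda h_1s_p(z_v-z_w-\theta)\Big].\end{aligned}$$

Minimize the brackets subject only to $\mathbf 1^\top x=1$ and $s_p\ge0$. The minimizers are

$$x=\frac{\mathbf 1}k+\frac{q\lambda h_0}2(z-\bar z\mathbf 1),\qquad s_p=\frac{q\lambda h_1}4(z_v-z_w-\theta)_+.\tag{15}$$

The minimum values are $\frac1{kq}-\frac{q\lambda^2h_0^2}4\|z-\bar z\mathbf 1\|^2$ and $-\mu(z_v-z_w-\theta)_+^2$. By (11) and the definition of $\nu$, there is a constant $\ell_0$ such that

$$\ell(S)\ge\ell_0+GE\Big(\frac z{4\delta}\Big)+\frac{k\bar z^2}{2m}+\nu\|z-\bar z\mathbf 1\|^2\qquad(S\in\mathcal F).\tag{16}$$

Equality holds if the rows are uniform within classes and (15) is satisfied.

Define $\zeta(S)=z(\pi(S))/(4\delta)$. Since $\nu\ge0$, Lemma 2 and (16) prove (a).

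For (b), take $z=4\delta(t-\bar t\mathbf 1)$. Then $\bar z=0$, $|z_v|\le2/k\le1$ and $|z_v-z_w|\le2/k$. By (12) and (13), $q\lambda h_1\le q\lambda h_0\le1$. The values in (15) therefore satisfy $x\ge0$ and $0\le s_p\le5/(4k)\le1$. Hence some $S_t\in\mathcal F$ realizes these values and attains equality in (16). Its excess over $\ell_0+GE(t)$ is $\nu\|z\|^2\le k/(2m^2)$. By (14), this is at most $G/8$ for large $C$. ∎

## Appendix C. Proofs of the Lower Bounds

With Remark 1 in mind, we use Proposition 1 only with the weaker tolerance $3/16$ in place of $1/8$.

### A. Proof of Theorem 2

Let $\rho_0=3C$, $k=\lfloor(\rho/C)^2\rfloor$ and $L=\lceil\epsilon^{-1/32}\rceil$. Then $9\le k\le\epsilon^{-1/8}/C^2$ and $2\le L\le2\epsilon^{-1/32}$. As $C\ge2$,

$$Ck^{10}L^5\le\epsilon^{-2}\le N,\qquad Ck^7L^4\le1/(2\epsilon).$$

Proposition 1 therefore applies, H2 holds, and $G\ge2\epsilon\Lambda$. Use the sets $A_{vk}=[L]$ for $v<k$ and $A_{vw}=\{0\}$ for $v<w<k$.

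For $t\in[L]^{k-1}\times\{0\}$, define

$$\chi_t(S)=\max_{v<k}|\zeta_v(S)-\zeta_k(S)-t_v|,\qquad\mathcal C_t=\{S\in\mathcal S:\chi_t(S)\le1/4\}.$$

These sets are compact and pairwise disjoint, and $S_t\in\mathcal C_t$. We claim that

$$E(\zeta(S))\ge E(t)+16\chi_t(S)^2\qquad(S\in\mathcal C_t).\tag{17}$$

Indeed, the pair $(v,k)$ contributes $16(\zeta_v-\zeta_k-t_v)^2$ to $E(\zeta)$ and zero to $E(t)$. A pair $v<w<k$ with $t_v\ne t_w$ has $|\zeta_v-\zeta_w|\ge1/2$, so it contributes $2$ to both. A pair with $t_v=t_w$ contributes zero to $E(t)$ and a nonnegative amount to $E(\zeta)$.

Let $S_t^*$ minimize $\ell$ over $\mathcal C_t$. By (b), $\ell(S_t^*)\le\ell_0+G(E(t)+3/16)$. By (a) and (17), every $S$ with $\chi_t(S)=1/4$ satisfies

$$\ell(S)\ge\ell_0+G\big(E(t)+13/16\big)\ge\ell(S_t^*)+5G/8\ge\ell(S_t^*)+\epsilon\Lambda .$$

Thus $\chi_t(S_t^*)<1/4$, and $S_t^*$ is a local minimizer over $\mathcal S$. For $t\ne t'$, a path from $S_t^*$ to $S_{t'}^*$ meets both $\{\chi_t=1/4\}$ and $\{\chi_{t'}=1/4\}$. The two minimizers are therefore $\epsilon$-separated.

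If $t_1=\dots=t_{k-1}$, then $E(t)=0$, so $\min\ell\le\ell_0+3G/16$. For every other $t$ we have $E(t)\ge2$, so $\ell(S_t^*)\ge\ell_0+29G/16$. Such an $S_t^*$ is not $\epsilon$-optimal. The number of these minimizers is

$$L^{k-1}-L\ge L^{k-2}\ge\epsilon^{-\rho^2/(48C^2)} .\qquad∎$$

### B. Proof of Theorem 3 and Corollary 1

**The reduction.** Let $\mathcal H$ be a graph on $[n]$ with at least one edge. We decide whether it has a clique of size $k-1$, where $k\ge3$.

Put $a_i=2ni^2+i$ and $L=3n^3$. A nonzero difference $a_i-a_j$ determines the ordered pair $(i,j)$. Its residue modulo $2n$ gives $i-j$, and its value then gives $i+j$. Define

$$A_{vk}=\{a_1,\dots,a_n\}\quad(v<k),\qquad A_{vw}=\{a_i-a_j:i,j\text{ adjacent in }\mathcal H\}\quad(v<w<k).$$

Set $\epsilon=1/(2Ck^7L^4)$ and apply Proposition 1 with any $N\ge\epsilon^{-2}$. Then $\epsilon\Lambda\le G/2$. Given an $\epsilon$-optimal graph $S$, compute $\zeta=\zeta(S)$. For each $v<k$, let $a_{i_v}$ be an element of $A_{vk}$ nearest to $\zeta_v-\zeta_k$. Accept if and only if $i_1,\dots,i_{k-1}$ are pairwise adjacent.

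Acceptance certifies a clique. Conversely, suppose that $j_1,\dots,j_{k-1}$ form a clique. Then $t=(a_{j_1},\dots,a_{j_{k-1}},0)$ has $E(t)=0$. By (a) and (b),

$$E(\zeta)\le\tfrac3{16}+\tfrac3{16}+\tfrac12<1 .$$

Every difference $\zeta_v-\zeta_w$ is thus at distance less than $1/4$ from $A_{vw}$. For $v<w<k$, the integer $a_{i_v}-a_{i_w}$ is then at distance less than $3/4$ from $A_{vw}$, and so belongs to it. By the uniqueness of differences, $i_v$ and $i_w$ are adjacent. The procedure accepts.

**Part 2.** We may assume $k\le n+1$. Choose $N\ge\epsilon^{-2}$, polynomially bounded in $n$, such that $N^\kappa\ge\max\{C\sqrt k,1/\epsilon\}$. This gives a polynomial-time reduction from Clique.

**Part 1.** We use a standard consequence of ETH (cf. [14]): there is an $s>0$ such that, for every fixed integer $j>2/s$, $j$-Clique has no $O(n^{sj})$ algorithm.

To recall why, ETH excludes $O(3^{sh})$ algorithms for 3-coloring graphs on $h$ vertices, for some $s>0$ [13]. Split the vertices into $j$ nearly equal blocks. Create one vertex for each proper coloring of a block, and join compatible colorings of different blocks. This graph has $O(3^{h/j})$ vertices and is built in time $3^{2h/j}h^{O(1)}$. It has a $j$-clique exactly when the original graph is 3-colorable. An $O(n^{sj})$ algorithm for $j$-Clique would thus solve 3-coloring in time $O(3^{sh})$.

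Now fix $\rho\ge3C$. Take $k=\lfloor(\rho/C)^2\rfloor$, so that $k-1\ge\rho^2/(2C^2)$, and take $N=\epsilon^{-2}=O(n^{24})$. The instance satisfies H2. The time for construction and decoding, and the quantity $\mathsf{len}/\epsilon$, are all $O(n^{C'})$ for an absolute exponent $C'$. Here the implied factors may depend on $\rho$ and $c$.

An algorithm as in part 1 would decide $(k-1)$-Clique in time $O(n^{C''(1+a'\rho^2)})$, with $C''$ absolute; this also allows for decoding an output as long as the running time. Choose $a'=s/(4C^2C'')$. For all sufficiently large $\rho$, the exponent is at most $s(k-1)$ and $k-1>2/s$. This contradicts ETH.

**Corollary 1.** If $\rho(N)$ is bounded, apply Theorem 1. Otherwise, for each fixed $k$, the instances above belong to the class once $n$ is large. A fully polynomial scheme would then solve $(k-1)$-Clique with an exponent independent of $k$, which contradicts ETH. ∎
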